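# STOCHASTIC ITERATIVE PROXIMAL-POINT SCHEMES WITHOUT STEPLENGTH COORDINATION FOR MONOTONE NASH GAMES WITH BOUNDED EQUILIBRIUM SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Users who compete for spectrum cannot be expected to agree on how fast they learn. The stochastic iterative proximal-point method of Koshal, Nedić and Shanbhag finds a Nash equilibrium with one sample and one projection per step, but it needs a strictly monotone Lipschitz map and steplengths whose differences across players are summable. We show that these requirements can be dropped together if each player centers the proximal term at a moving average of its own past strategies. We assume that the map is continuous, *merely monotone* and of at most linear growth, that the equilibrium set is nonempty and bounded, and that the errors are unbiased with variance of at most quadratic growth. The iterates then converge almost surely to the equilibrium set under steplength conditions that *never compare two players*. For instance, player $i$ may use $\kappa_i(k+\eta_i)^{-a_i}$ with its own constants and its own exponent $a_i\in(1/2,1)$. Examples show that neither endpoint of this interval can be included, that the conclusion can fail for unbounded equilibrium sets, and that the original centering rule fails for merely monotone maps. We also give a rate on compact strategy sets and an application to cognitive radio systems.

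*Index Terms*— Stochastic approximation, variational inequalities, Nash games, uncoordinated steplengths, cognitive radio

## 1. INTRODUCTION

In a cognitive radio system, unlicensed users choose transmit powers while licensed users set prices on the interference they receive. This interaction is naturally modeled as a Nash game [14]. When the channels fade, the payoffs are expectations and the equilibria solve a stochastic variational inequality. Two features make this problem difficult. The prices enter bilinearly, so the map is not strictly monotone. In addition, the devices belong to different owners, and nobody is in a position to impose a common steplength.

Stochastic approximation for strongly monotone variational inequalities was analyzed by Jiang and Xu [9]. Koshal, Nedić and Shanbhag [11] introduced a stochastic iterative proximal-point (IPP) method in which player $i$ has its own steplength $\alpha_{k,i}$. Their main result [11, Proposition 1] gives almost sure convergence for strictly monotone Lipschitz maps under conditions that include

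$$\sum_k\Big(\max_i\alpha_{k,i}-\min_i\alpha_{k,i}\Big)<\infty. \tag{1}$$

For $\alpha_{k,i}=\kappa_i(k+\eta_i)^{-a_i}$ with $a_i\le1$, this forces all players to share the factor $\kappa_i$ and the exponent $a_i$.

Subsequent work has weakened the assumptions on the map. Iterative Tikhonov schemes handle merely monotone maps [12, 8], including non-Lipschitz ones [20], with common or partially coordinated steplengths. Growing sample batches offer another route [5]. For an anchored single-sample method with a common steplength, Kim and Alacaoglu [10] recently proved an $O(k^{-1/4})$ last-iterate rate in the monotone Lipschitz case.

Less is known about coordination. The player-specific rules of [19] require strong monotonicity and limit the discrepancy between steplengths. For the adaptive player-specific rules of [7], convergence of play is shown in unconstrained games with noise that vanishes at equilibrium. Multiple-timescale theory [1, 13] allows different exponents, but it asks the faster players to have a unique attracting response to the slower ones. This already fails in the zero-sum game with cost $x_1x_2$.

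This paper removes strict monotonicity, Lipschitz continuity and coordination at the same time. Theorem 1 gives almost sure convergence to the equilibrium set for continuous monotone maps of linear growth, provided this set is nonempty and bounded. The strategy sets may be unbounded. Each player has to check only its own steplengths, which may depend on its observations, and the ordering of the players' speeds may change infinitely often. The theorem covers every game covered by [11, Proposition 1]. To our knowledge, it is the first almost sure convergence result for general merely monotone stochastic games in which the players' steplengths may decay at unrelated rates.

The recursion that we analyze is not new. It is a projected stochastic form of the lagging anchor of Dahl [3]. Its continuous-time versions are the regularized saddle flow of You and Mallada [18] and the Heavy Anchor dynamics of Gadjov and Pavel [6], who proved convergence in monotone games. Zheng, You and Mallada [21] proved almost sure convergence with a common steplength for a bilinear problem on compact sets. Without coordination, however, the iterates do not follow any single differential equation. Our main new tool is a residual estimate whose constant is independent of the steplengths (Lemma 3). We combine it with a comparison between noisy and noise-free sequences, a standard device that was used recently in [17, 10].

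Section 2 describes the game and collects supporting results. Section 3 presents the scheme, proves convergence and examines which hypotheses are needed. Section 4 treats cognitive radio systems, and Section 5 concludes.

We write $\|x\|$ for the Euclidean norm, $\Pi_X$ for the projection onto a closed convex set $X$, and $\mathcal N_X$ for its normal cone. The abbreviation *a.s.* stands for *almost surely*.

## 2. PROBLEM DESCRIPTION

There are $N$ players. Given the strategies $x_{-i}$ of its rivals, player $i$ solves

$$\min_{x_i\in K_i}\ \mathbb E[f_i(x_i,x_{-i},\xi_i)], \tag{2}$$

where the objective is convex and differentiable in $x_i$. Let $K=\prod_iK_i\subseteq\mathbb R^n$, and let $F$ have blocks $F_i(x)=\nabla_{x_i}\mathbb E[f_i(x,\xi_i)]$. The Nash equilibria are the points $x^*\in K$ with

$$F(x^*)^T(x-x^*)\ge0\quad\text{for all }x\in K. \tag{3}$$

We denote their set by $X^*$. With $T=F+\mathcal N_K$, relation (3) reads $0\in T(x^*)$.

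At iteration $k\ge1$, player $i$ selects a steplength $\alpha_{k,i}>0$ and then observes $F_i(x^k)+w_i^k$. Let $\{\mathcal F_k\}$ be a filtration such that the initial data, the errors $w^1,\dots,w^{k-1}$ and the steplengths $\alpha_{k,i}$ are $\mathcal F_k$-measurable. We put $\bar\alpha_k=\max_i\alpha_{k,i}$ and $\underline\alpha_k=\min_i\alpha_{k,i}$.

**Assumption 1.**

*(a) Each $K_i\subseteq\mathbb R^{n_i}$ is closed and convex, and $X^*\ne\emptyset$.*

*(b) The map $F$ is continuous and monotone on $K$, and $\|F(x)\|\le L(1+\|x\|)$ for all $x\in K$.*

*(c) Almost surely, $\mathbb E[w^k\mid\mathcal F_k]=0$ and $\mathbb E[\|w^k\|^2\mid\mathcal F_k]\le\nu_k(1+\|x^k\|)^2$, where $\nu_k$ is $\mathcal F_k$-measurable and $\sum_k\bar\alpha_k^2\nu_k<\infty$.*

The hypotheses of [11, Proposition 1] imply Assumption 1, and they also imply that $X^*$ is a single point.

We use two standard facts [4, Section 2.3]. First, a variational inequality with a continuous strongly monotone map over a nonempty closed convex set has exactly one solution. Second, by Minty's lemma, a point $\bar x\in K$ lies in $X^*$ if and only if $F(x)^T(\bar x-x)\le0$ for all $x\in K$. We also need two lemmas.

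**Lemma 1** (Robbins and Siegmund [15]). *Let $V_k,a_k,b_k,c_k$ be finite nonnegative $\mathcal F_k$-measurable random variables such that*

$$\mathbb E[V_{k+1}\mid\mathcal F_k]\le(1+a_k)V_k-c_k+b_k$$

*and $\sum_k(a_k+b_k)<\infty$ a.s. Then a.s. $V_k$ has a finite limit and $\sum_kc_k<\infty$.*

The second lemma is a form of the classical stability property of bounded solution sets.

**Lemma 2.** *Let Assumptions 1(a)–(b) hold, let $X^*$ be bounded, and fix $x^*\in X^*$.*

*(a) There is a constant $C_1$ such that $\|p-x^*\|\le C_1\big(1+\|v\|+v^T(p-x^*)\big)$ whenever $v\in T(p)$.*

*(b) If $v^j\in T(p^j)$ and $v^j\to0$, then $\operatorname{dist}(p^j,X^*)\to0$.*

*Proof.* Choose $\varrho$ so that $X^*$ lies in the open ball of radius $\varrho$ about $x^*$. Monotonicity gives $v^T(p-x^*)\ge0$, so it suffices to prove (a) when $\|p-x^*\|\ge\varrho$.

The set $S=\{x\in K:\|x-x^*\|=\varrho\}$ is compact and contains no solution. By Minty's lemma and compactness, there are a finite set $Q\subset K$ and $\delta>0$ such that

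$$\psi(x):=\max_{x'\in Q}F(x')^T(x-x')\ge\delta\quad\text{for all }x\in S.$$

The function $\psi$ is convex and $\psi(x^*)\le0$. The segment from $x^*$ to $p$ meets $S$, so $\psi(p)\ge\delta\|p-x^*\|/\varrho$. On the other hand, monotonicity gives

$$F(x')^T(p-x')\le v^T(p-x')\le v^T(p-x^*)+\|v\|\|x'-x^*\|\quad\text{for }x'\in Q.$$

This proves (a).

In (b), part (a) bounds $p^j$ as soon as $C_1\|v^j\|\le1/2$. Every cluster point of $\{p^j\}$ satisfies (3) because $F$ is continuous. $\square$

## 3. STOCHASTIC ITERATIVE PROXIMAL-POINT SCHEMES WITHOUT COORDINATION

The proximal-point method [16] solves a regularized problem and then moves the center of the regularization. The IPP method of [11] takes a single projection step between such moves, with the previous iterate as the center:

$$x_i^{k+1}=\Pi_{K_i}\big[x_i^k-\alpha_{k,i}\big(F_i(x^k)+\theta_k(x_i^k-x_i^{k-1})+w_i^k\big)\big]. \tag{4}$$

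This center follows the strategy too closely to damp rotations, as Example 1 below shows. We therefore move the center with the same steplength as the strategy. Player $i$ picks any $\theta_i>0$, $x_i^1\in K_i$ and $y_i^1\in\mathbb R^{n_i}$, and iterates

$$\begin{aligned}
x_i^{k+1}&=\Pi_{K_i}\big[x_i^k-\alpha_{k,i}\big(F_i(x^k)+\theta_i(x_i^k-y_i^k)+w_i^k\big)\big],\\
y_i^{k+1}&=y_i^k+\alpha_{k,i}\theta_i(x_i^k-y_i^k).
\end{aligned} \tag{5}$$

As in (4), a player stores two vectors, runs on a single timescale, and uses one sample and one projection per iteration. Our steplength conditions concern one player at a time.

**Assumption 2.** *For each $i$, the following hold a.s.:*

*(a) $\alpha_{k,i}$ is nonincreasing in $k$, and $\sum_k\alpha_{k,i}^2<\infty$;*

*(b) $k\alpha_{k,i}\to\infty$ and $\sup_k\alpha_{k,i}/\alpha_{2k,i}<\infty$;*

*(c) if $K$ is unbounded, then $k^{\tau_i}\alpha_{k,i}$ is eventually nondecreasing for some $\tau_i<1$.*

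We can now state the main result. Admissible steplengths are exhibited after its proof.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $X^*$ be bounded. Then the sequences generated by (5) satisfy*

$$\operatorname{dist}(x^k,X^*)\to0\quad\text{and}\quad x^k-y^k\to0\qquad\text{a.s.}$$

*In particular, if the equilibrium is unique, then $x^k$ converges to it a.s.*

The proof compares (5) with exact proximal-point sequences started at times $1,2,4,\dots$. We first show that these sequences have small residuals, however disparate the steplengths are.

### 3.1. Exact proximal paths

Let $z=(x,y)$, $z_i=(x_i,y_i)$, $Z_i=K_i\times\mathbb R^{n_i}$ and $Z=K\times\mathbb R^n$. With $\Theta=\operatorname{diag}(\theta_iI_{n_i})$, define

$$G(z)=\big(F(x)+\Theta(x-y),\ \Theta(y-x)\big),\qquad A=G+\mathcal N_Z.$$

A subscript $i$ selects the coordinates of player $i$. Then (5) becomes

$$z_i^{k+1}=\Pi_{Z_i}[z_i^k-\alpha_{k,i}g_i^k],\qquad g^k=G(z^k)+(w^k,0). \tag{6}$$

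We have $\|G(z)\|\le M(1+\|z\|)$ with $M=L+2\theta_{\max}$. For $r\in A(z)$ and $r'\in A(z')$, monotonicity of $F$ gives

$$(r-r')^T(z-z')\ge\theta_{\min}\|(x-y)-(x'-y')\|^2. \tag{7}$$

If $r=(r_x,r_y)\in A(z)$, then

$$v:=r_x+r_y\in T(x),\qquad\|v\|\le\sqrt2\|r\|,\qquad r_y=\Theta(y-x). \tag{8}$$

Fix $x^*\in X^*$ and put $z^*=(x^*,x^*)$, so that $0\in A(z^*)$. By (8), $\|x-y\|\le\|r\|/\theta_{\min}$ and

$$r^T(z-z^*)=v^T(x-x^*)+r_y^T(y-x)\ge v^T(x-x^*).$$

When $X^*$ is bounded, Lemma 2(a) therefore provides a constant $C_2$ with

$$\|z\|\le C_2\big(1+\|r\|+r^T(z-z^*)\big)\quad\text{whenever }r\in A(z). \tag{9}$$

We measure distances in the norms $\|z\|_k^2=\sum_i\|z_i\|^2/\alpha_{k,i}$. To control their growth in $k$, set

$$\omega_1=\underline\alpha_1,\qquad\omega_{k+1}=\omega_k\min_i\frac{\alpha_{k+1,i}}{\alpha_{k,i}}.$$

Each ratio $\omega_k/\alpha_{k,i}$ is nonincreasing. For nonincreasing steplengths we thus have

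$$\omega_{k+1}\le\omega_k\le\underline\alpha_k,\qquad\omega_{k+1}\|z\|_{k+1}^2\le\omega_k\|z\|_k^2,\qquad\|z\|^2\le\bar\alpha_k\|z\|_k^2. \tag{10}$$

Let $B=\sup_s\prod_i(\alpha_{s,i}/\alpha_{2s,i})$, which is a.s. finite by Assumption 2(b). The minimum of numbers in $(0,1]$ is at least their product, so

$$\omega_s\le B\omega_k\quad\text{and}\quad\bar\alpha_s\le B\bar\alpha_k\qquad\text{for }s\le k\le2s. \tag{11}$$

A *proximal path* started at time $s$ from $u^s\in Z$ is the sequence defined by

$$u_i^{k+1}=\Pi_{Z_i}[u_i^k-\alpha_{k,i}G_i(u^{k+1})],\qquad k\ge s.$$

These paths are used only in the analysis. Each step is a variational inequality over $Z$ whose map has blocks $G_i(u)+(u_i-u_i^k)/\alpha_{k,i}$. This map is continuous and strongly monotone. Hence $u^{k+1}$ is uniquely defined and depends continuously on $u^k$ and the steplengths. In particular, $u^{k+1}$ is $\mathcal F_k$-measurable if $u^s$ is $\mathcal F_s$-measurable.

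Define the residual and the energy of a path by

$$r_i^k=\frac{u_i^k-u_i^{k+1}}{\alpha_{k,i}},\qquad E_k=\sum_i\alpha_{k,i}\|r_i^k\|^2=\|u^{k+1}-u^k\|_k^2.$$

The optimality condition for the projection and its nonexpansiveness give

$$r^k\in A(u^{k+1}),\qquad\|r^k\|\le\|G(u^{k+1})\|. \tag{12}$$

For two paths $u$ and $\tilde u$, relations (7) and (12) give $\|u^{k+1}-\tilde u^{k+1}\|_k\le\|u^k-\tilde u^k\|_k$. By (10),

$$\omega_k\|u^k-\tilde u^k\|_k^2\ \text{ is nonincreasing in }k. \tag{13}$$

Note that the constant sequence $z^*$ is a path.

**Lemma 3.** *Let Assumptions 1(a)–(b) hold, and let each player's steplengths be nonincreasing. Suppose that $t>s$ and that a proximal path satisfies $1+\|u^k\|\le D$ for $s\le k\le t$. Then*

$$E_k\le\frac{C_0D^2}{t-s}\quad\text{for all }k\ge t-1,\qquad\text{where }C_0=16M+\frac{54M^2}{\theta_{\min}}.$$

*Proof.* Write $u^k=(p^k,c^k)$, $q^k=p^k-c^k$ and $d^k=q^{k+1}-q^k$. By (7) and (12),

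$$\begin{aligned}
\theta_{\min}\|d^{k+1}\|^2&\le(r^{k+1}-r^k)^T(u^{k+2}-u^{k+1})=\sum_i\alpha_{k+1,i}(r_i^k-r_i^{k+1})^Tr_i^{k+1}\\
&\le\tfrac12\sum_i\alpha_{k+1,i}\big(\|r_i^k\|^2-\|r_i^{k+1}\|^2\big)\le\tfrac12(E_k-E_{k+1}).
\end{aligned} \tag{14}$$

In particular, $E_k$ is nonincreasing.

We next express $E_k$ in a form that contains no steplengths. Let $v^k=r_x^k+r_y^k$. Since $\alpha_{k,i}(r_{x,i}^k-r_{y,i}^k)=-d_i^k$,

$$\sum_i\alpha_{k,i}\big(\|r_{x,i}^k\|^2-\|r_{y,i}^k\|^2\big)=-(v^k)^Td^k.$$

Let $h_k=(\Theta q^k)^Tc^k$. Since $r_y^k=-\Theta q^{k+1}$ by (8),

$$\sum_i\alpha_{k,i}\|r_{y,i}^k\|^2=(\Theta q^{k+1})^T(c^{k+1}-c^k)=h_{k+1}-h_k-(\Theta c^k)^Td^k.$$

Adding twice the second identity to the first yields

$$E_k=2(h_{k+1}-h_k)-(v^k+2\Theta c^k)^Td^k. \tag{15}$$

For $s\le k\le t$ we have $|h_k|\le MD^2$. For $s\le k<t$, relations (8) and (12) give $\|v^k+2\Theta c^k\|\le3MD$.

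Let $P=\max_{1\le j\le t-s}jE_{s+j-1}$. For $j=1$, we have $E_s=(r^s)^T(u^s-u^{s+1})\le2MD^2$. For $2\le j\le t-s$, put $l=\lfloor j/2\rfloor\ge j/3$ and sum (15) over $s+l\le k\le s+j-1$. There are between $j/2$ and $j$ terms. The Cauchy–Schwarz inequality and (14) give

$$\frac j2E_{s+j-1}\le4MD^2+3MD\sqrt{\frac{jE_{s+l-1}}{2\theta_{\min}}}\le4MD^2+3MD\sqrt{\frac{3P}{2\theta_{\min}}}.$$

Consequently,

$$P\le8MD^2+MD\sqrt{54P/\theta_{\min}}\le8MD^2+\frac P2+\frac{27M^2D^2}{\theta_{\min}}.$$

Thus $(t-s)E_{t-1}\le P\le C_0D^2$. The claim follows because $E_k$ is nonincreasing. $\square$

### 3.2. Almost sure convergence

Let $u$ be a path whose starting point $u^s$ is $\mathcal F_s$-measurable, and let $k\ge s$. Nonexpansiveness of the projections in (6) gives

$$\|z^{k+1}-u^{k+1}\|_k^2\le\|z^k-u^{k+1}\|_k^2-2(g^k)^T(z^k-u^{k+1})+\bar\alpha_k\|g^k\|^2.$$

The definition of $r^k$ gives

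$$\|z^k-u^{k+1}\|_k^2=\|z^k-u^k\|_k^2+2(r^k)^T(z^k-u^{k+1})-E_k.$$

By (7), $(G(z^k)-r^k)^T(z^k-u^{k+1})\ge0$. The term linear in $w^k$ has zero conditional mean, because $u^{k+1}$ is $\mathcal F_k$-measurable. Using (10) and writing $\mu_k=M^2+\nu_k$, we obtain

$$\mathbb E\big[\omega_{k+1}\|z^{k+1}-u^{k+1}\|_{k+1}^2\mid\mathcal F_k\big]\le\omega_k\|z^k-u^k\|_k^2+\omega_k\bar\alpha_k\mu_k(1+\|z^k\|)^2. \tag{16}$$

Under Assumptions 1(c) and 2(a), $\sum_k\bar\alpha_k^2\mu_k<\infty$ a.s.

In the remainder of this subsection, $s$ and $s'$ range over the powers of two. Let $u^{s,k}$, $k\ge s$, be the path started at time $s$ from $z^s$, and put

$$D_s=1+\max_{s\le k\le2s}\|u^{s,k}\|.$$

We do not yet know that $D_s$ is bounded, so we measure the tracking error relative to it.

**Lemma 4.** *Under Assumptions 1 and 2, the following hold a.s.:*

*(a) the sequence $V_k=\omega_k\|z^k-z^*\|_k^2$ is bounded;*

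*(b) $e_s:=D_s^{-1}\max_{s\le k\le2s}\sqrt{\bar\alpha_s}\,\|z^k-u^{s,k}\|_k\to0$ as $s\to\infty$.*

*Proof.* (a) By (10), $(1+\|z^k\|)^2\le2(1+\|z^*\|)^2+2\bar\alpha_kV_k/\omega_k$. Applying (16) to the constant path and using $\omega_k\le\bar\alpha_k$, we get

$$\mathbb E[V_{k+1}\mid\mathcal F_k]\le V_k+2\bar\alpha_k^2\mu_k\big((1+\|z^*\|)^2+V_k\big).$$

The claim follows from Lemma 1.

(b) For $s\le k\le2s$, define

$$D_{s,k}=1+\max_{s\le j\le k}\|u^{s,j}\|,\qquad U_{s,k}=\frac{\bar\alpha_s\,\omega_k\|z^k-u^{s,k}\|_k^2}{\omega_sD_{s,k}^2}.$$

Let $s\le k<2s$. We have $D_{s,k+1}\ge D_{s,k}$ and

$$(1+\|z^k\|)^2\le2D_{s,k}^2+2\bar\alpha_k\|z^k-u^{s,k}\|_k^2.$$

Hence (16) implies

$$\mathbb E[1+U_{s,k+1}\mid\mathcal F_k]\le(1+\gamma_k)(1+U_{s,k}),\qquad\gamma_k=2\bar\alpha_s\bar\alpha_k\mu_k.$$

By (11), $\gamma_k\le2B\bar\alpha_k^2\mu_k$, so $\sum_k\gamma_k<\infty$ a.s.

We join the windows by setting

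$$S_k=\log(1+U_{s,k})+\sum_{s'<s}\log(1+U_{s',2s'})\qquad\text{for }s\le k\le2s.$$

The two definitions of $S_{2s}$ agree because $U_{2s,2s}=0$. Jensen's inequality gives $\mathbb E[S_{k+1}\mid\mathcal F_k]\le S_k+\gamma_k$, so $S_k$ converges a.s. by Lemma 1. Since $\log(1+U_{s,k})=S_k-S_s$, it follows that $\max_{s\le k\le2s}U_{s,k}\to0$. Finally, $e_s^2\le B\max_{s\le k\le2s}U_{s,k}$ by (11). $\square$

*Proof of Theorem 1.* Fix a sample path on which Assumption 2 and the conclusions of Lemma 4 hold. We follow the proximal path started at time $s$ through the *next* window, $2s\le k\le4s$. Let $r^k$ and $E_k$ refer to this path. Lemma 3 with $t=2s$ gives

$$E_{k-1}\le\frac{C_0D_s^2}{s},\qquad\|r^{k-1}\|^2\le\frac{C_0D_s^2}{s\,\underline\alpha_{4s}},\qquad r^{k-1}\in A(u^{s,k}). \tag{17}$$

On the same window, (10), (11) and (13) give

$$\|u^{2s,k}-u^{s,k}\|^2\le\bar\alpha_s\frac{\omega_{2s}}{\omega_k}\|z^{2s}-u^{s,2s}\|_{2s}^2\le Be_s^2D_s^2. \tag{18}$$

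*Step 1: $\sup_sD_s<\infty$.* Suppose first that $K$ is bounded. Eventually $\alpha_{k,i}\theta_i\le1$, and then $y_i^{k+1}$ is a convex combination of $y_i^k$ and a point of $K_i$. Hence $\{z^k\}$ is bounded. Along any path $u^k=(p^k,c^k)$ we have $p^k\in K$ and

$$c_i^{k+1}=\frac{c_i^k+\alpha_{k,i}\theta_ip_i^{k+1}}{1+\alpha_{k,i}\theta_i}.$$

This is again a convex combination, so $D_s$ is bounded.

Now suppose that $K$ is unbounded, and let $\tau=\max_i\tau_i<1$. By Assumption 2(c), $\omega_{k+1}/\omega_k\ge(k/(k+1))^\tau$ for large $k$. Therefore $k\omega_k\to\infty$, and

$$\epsilon_s:=\sqrt{C_0/(s\,\omega_{4s})}\to0.$$

Let $2s\le k\le4s$. From (17) and (10) we get $\|r^{k-1}\|\le\epsilon_sD_s$. Comparing with the constant path in (13) gives $\|u^{s,k}-z^*\|_k^2\le V_s/\omega_{4s}$. Since $\|\cdot\|_{k-1}\le\|\cdot\|_k$, the Cauchy–Schwarz inequality yields

$$(r^{k-1})^T(u^{s,k}-z^*)\le\sqrt{E_{k-1}}\,\|u^{s,k}-z^*\|_{k-1}\le\epsilon_sD_s\sqrt{V_s}.$$

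We insert these two bounds in (9) to bound $\|u^{s,k}\|$, and then use (18) to bound $\|u^{2s,k}\|$. The result is

$$D_{2s}\le1+C_2+\Big(C_2\epsilon_s\big(1+\sqrt{V_s}\big)+\sqrt B\,e_s\Big)D_s.$$

By Lemma 4, the coefficient of $D_s$ tends to zero. Hence $D_s$ is bounded in this case too.

*Step 2: convergence.* Assumption 2(b) gives $s\,\underline\alpha_{4s}\to\infty$. By Step 1, the residuals in (17) tend to zero as $s\to\infty$, uniformly for $2s\le k\le4s$. By (8) and Lemma 2(b), the distance from $u^{s,k}$ to $\{(x,x):x\in X^*\}$ also tends to zero uniformly on these windows. Moreover, (18) and Lemma 4(b) give

$$\max_{2s\le k\le4s}\|z^k-u^{s,k}\|\le e_{2s}D_{2s}+\sqrt B\,e_sD_s\to0.$$

The windows cover all $k\ge2$, and both assertions follow. $\square$

Assumption 2 is easy to meet. Player $i$ may take

$$\alpha_{k,i}=\kappa_i(k+\eta_i)^{-a_i},\qquad\kappa_i>0,\quad\eta_i>-1,\quad a_i\in(1/2,1). \tag{19}$$

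Parts (a) and (b) are immediate, and (c) holds with any $\tau_i\in(a_i,1)$.

A player may also set $\alpha_{k+1,i}=\alpha_{k,i}(k/(k+1))^{a_{k,i}}$ and choose $a_{k,i}\in[0.6,0.9]$ afresh at every step, using anything it has observed. Then $k^{0.6}\alpha_{k,i}$ is nonincreasing and $k^{0.9}\alpha_{k,i}$ is nondecreasing, so Assumption 2 holds. Under this rule, the ratio of two players' steplengths can have lower limit $0$ and upper limit $\infty$.

### 3.3. Two complementary results

The same estimates give a rate when $K$ is compact. Let $J=(I+T)^{-1}$ and $\operatorname{res}(x)=\|x-J(x)\|$. This is the length of one exact proximal-point step, and it vanishes precisely on $X^*$. Monotonicity makes both $J$ and $I-J$ nonexpansive [16]. Hence $\operatorname{res}$ is 1-Lipschitz, and $\operatorname{res}(p)=\|J(p+v)-J(p)\|\le\|v\|$ for $v\in T(p)$.

**Proposition 1.** *Let Assumptions 1(a)–(b) hold with $K$ bounded, and let $y^1\in K$. Let the errors have zero conditional mean and conditional variance bounded by a constant. Let the steplengths be deterministic and nonincreasing, with $\alpha_{1,i}\theta_i\le1$ and $\sup_k\alpha_{k,i}/\alpha_{2k,i}<\infty$. Then there is a constant $C$ such that*

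$$\mathbb E[\operatorname{res}(x^k)^2]\le C\left(\frac1{k\underline\alpha_k}+\frac{\bar\alpha_k}{\sqrt{\underline\alpha_k}}\right)\qquad\text{for all }k\ge2.$$

*Proof.* For an integer $1\le m\le k/2$, start a path $u$ from $z^{k-m}$ at time $k-m$. The iterates and the path stay in $K\times K$, by the convexity argument in Step 1. Inequality (16) did not use square summability. Summing it and using (10) and (11) gives $\mathbb E\|z^k-u^k\|^2=O(m\bar\alpha_k^2)$. Lemma 3 gives $\|r^{k-1}\|^2=O(1/(m\underline\alpha_k))$. By (8),

$$\operatorname{res}(x^k)\le\sqrt2\|r^{k-1}\|+\|z^k-u^k\|.$$

The choice $m=\min\{\lfloor k/2\rfloor,\lceil1/(\bar\alpha_k\sqrt{\underline\alpha_k})\rceil\}$ completes the proof. $\square$

For the steplengths (19), the bound is $O(k^{-(1-a_{\max})}+k^{-(a_{\min}-a_{\max}/2)})$, which decays polynomially for every choice of exponents in $(1/2,1)$. We do not claim that it is optimal. With a common steplength and a Lipschitz map, the method of [10] has a better guarantee.

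The coordinated steplengths of [11] need not satisfy Assumption 2, as $\alpha_{k,i}=1/k$ shows. The next result confirms that (5) converges for them too. Its proof is a stochastic version of the dissipation argument in [6, 18].

**Proposition 2.** *Let Assumption 1 hold. Let the steplengths be deterministic, satisfy (1), and satisfy $\sum_k\alpha_{k,i}=\infty$ and $\sum_k\alpha_{k,i}^2<\infty$ for all $i$. Then the sequence $x^k$ generated by (5) converges a.s. to a point of $X^*$, even if $X^*$ is unbounded.*

*Proof.* For $x\in K$ and $\zeta=(x,x)$, relation (6) gives

$$\|z^{k+1}-\zeta\|^2\le\|z^k-\zeta\|^2-2\underline\alpha_kG(z^k)^T(z^k-\zeta)+\rho_k, \tag{20}$$

where

$$\rho_k=-2\sum_i\alpha_{k,i}(w_i^k)^T(x_i^k-x_i)+2(\bar\alpha_k-\underline\alpha_k)\|G(z^k)\|\|z^k-\zeta\|+\bar\alpha_k^2\|g^k\|^2.$$

The conditional mean of $\rho_k$ is at most a constant times $(\bar\alpha_k-\underline\alpha_k+\bar\alpha_k^2\mu_k)(1+\|z^k-\zeta\|^2)$.

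For $x\in X^*$, relation (7) and Lemma 1 show that a.s. $\|z^k-\zeta\|$ converges and $\sum_k\underline\alpha_k\|x^k-y^k\|^2<\infty$. By separability, the convergence holds a.s. for all $x\in X^*$ at once. In particular, $\{z^k\}$ is bounded. It follows that a.s. $\sum_k\rho_k$ converges for every $x$ in a countable dense subset of $K$. Indeed, the first term of $\rho_k$ is a martingale difference with summable conditional variances, and the other terms are nonnegative with summable conditional means.

Cut a tail of the indices into consecutive blocks, on each of which $\underline\alpha_k$ sums to a number in $[1,2]$. Let $k_j$ minimize $\|x^k-y^k\|$ over block $j$, so that $x^{k_j}-y^{k_j}\to0$. On $I_j=[k_j,k_{j+2})$, the sum of $\underline\alpha_k$ lies in $[1,6]$. The Cauchy–Schwarz inequality and (1) give $\sum_{k\in I_j}\bar\alpha_k\|x^k-y^k\|\to0$. Thus the total movement of $y^k$ between times $k_j$ and $k_{j+2}$ tends to zero.

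Along a subsequence, therefore, $z^{k_j}$ and $z^{k_{j+2}}$ tend to the same point $(\bar x,\bar x)$ with $\bar x\in K$, and $\sum_{k\in I_j}\underline\alpha_k\|x^k-\bar x\|\to0$. By (7), $G(z^k)^T(z^k-\zeta)\ge F(x)^T(x^k-x)$. Summing (20) over $I_j$ and passing to the limit gives $F(x)^T(\bar x-x)\le0$ on the dense subset, and hence on $K$. Minty's lemma yields $\bar x\in X^*$. Then $\|z^k-(\bar x,\bar x)\|$ converges, and its limit must be zero. $\square$

### 3.4. Necessity of the hypotheses

The first three examples have monotone Lipschitz maps and no noise.

**Example 1 (the center in (4) must be changed).** Let $K=\mathbb R^2$ and $F(x)=b(x_2,-x_1)$ with $b>0$, so that $X^*=\{0\}$. Run (4) from $x^0=x^1\ne0$ with a common square-summable steplength satisfying $b\alpha_k\le1/12$ and $0\le\alpha_k\theta_k\le1/2$.

Identify $\mathbb R^2$ with $\mathbb C$ and write $x^{k+1}=(1+\lambda_k)x^k$. Then $\lambda_0=0$ and

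$$\lambda_k=\mathrm ib\alpha_k-\alpha_k\theta_k\frac{\lambda_{k-1}}{1+\lambda_{k-1}}.$$

By induction, $|\lambda_k|\le b\alpha_k+\frac23|\lambda_{k-1}|\le\frac14$, so $\sum_k|\lambda_k|^2<\infty$. Also $|\operatorname{Re}\lambda_k|\le\frac12|\operatorname{Re}\lambda_{k-1}|+\frac23|\lambda_{k-1}|^2$, so $\sum_k|\operatorname{Re}\lambda_k|<\infty$. Hence $\prod_k|1+\lambda_k|$ has a positive limit, and $x^k\not\to0$.

**Example 2 (boundedness of $X^*$ cannot be dropped).** Let $K=[1,\infty)\times[0,1]$, and let both players have the convex cost $x_2^2/x_1$. Then

$$F(x)=(-x_2^2/x_1^2,\ 2x_2/x_1),\qquad X^*=[1,\infty)\times\{0\}.$$

Run (5) with $\theta_1=\theta_2=1$, $\alpha_{k,1}=\frac12k^{-0.6}$, $\alpha_{k,2}=\frac12k^{-0.9}$ and $x^1=y^1=(H,1)$, where $H\ge1$.

By induction, $x_1^k\ge y_1^k\ge1$ and the first player's projection is inactive. The sum $\sigma_k=x_1^k+y_1^k$ lies in $[x_1^k,2x_1^k]$ and satisfies $\sigma_{k+1}=\sigma_k+\alpha_{k,1}(x_2^k/x_1^k)^2$. If $x_2^k\ge1/2$, this gives $\sigma_{k+1}^3\ge\sigma_k^3+\frac34\alpha_{k,1}$. As long as $x_2^j\ge1/2$ for all $j<k$, we therefore have

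$$x_1^k\ge\ell_k:=\tfrac12\Big(8H^3+\tfrac34\sum_{j<k}\alpha_{j,1}\Big)^{1/3}.$$

At step $k$, the quantity $\min\{x_2^k,y_2^k\}$ decreases by at most $2\alpha_{k,2}/x_1^k$. Now $\ell_k$ grows like $k^{2/15}$, and $0.9+2/15>1$. By dominated convergence, $\sum_k2\alpha_{k,2}/\ell_k\le1/2$ for large $H$. For such $H$, induction gives $\operatorname{dist}(x^k,X^*)=x_2^k\ge1/2$ for every $k$.

**Example 3 (the exponent $1$ cannot be allowed in (19)).** Fix $a\in(1/2,1)$ and $0<b<(1-a)/2$, and take the game of Example 1. Run (5) with $\theta_1=1$ and $\theta_2=b$. Player 1 uses $\alpha_k=\frac14k^{-a}$ and player 2 uses $\beta_k=\frac1{4k}$. We show that $x^k$ is unbounded for almost every initial point $(x^1,y^1)$.

With $\sigma=x_1+y_1$ and $q=x_1-y_1$, one step reads

$$\begin{aligned}
\sigma^+&=\sigma-b\alpha_kx_2,&q^+&=(1-2\alpha_k)q-b\alpha_kx_2,\\
x_2^+&=x_2+b\beta_k\big(\tfrac12(\sigma+q)-x_2+y_2\big),\qquad&y_2^+&=y_2+b\beta_k(x_2-y_2).
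\end{aligned}$$

Put $\chi=(\sigma,x_2,y_2)$. If $|q|\le\|\chi\|_\infty$, then

$$|q^+|\le(1-2\alpha_k+b\alpha_k)\|\chi\|_\infty\le(1-3b\alpha_k)\|\chi\|_\infty\le\|\chi^+\|_\infty.$$

Consider the trajectories with $q^1=0$. By this inequality, the linear map $\Psi_k:\chi^1\mapsto\chi^k$ is invertible, and $q^k$ is a linear function of $\chi^k$ with coefficients of modulus at most one. Thus $\Psi_{k+1}=(I+\Delta_k)\Psi_k$, where $\|\Delta_k\|=O(\alpha_k)$ and $\operatorname{tr}\Delta_k\ge-\frac52b\beta_k$. Hence $\det(I+\Delta_k)\ge1-b/k-O(\alpha_k^2)$, and

$$|\det\Psi_k|\ge ck^{-b}\quad\text{for some }c>0. \tag{21}$$

Suppose that $x^k$ is bounded along each of these trajectories. Then so is $y^k$, and $x_2^{j+1}-x_2^j=O(1/j)$. With $m=\lceil k^{(1+a)/2}\rceil\le k$, we get

$$O(1)=\sigma^k-\sigma^{k+m}=b\Big(\sum_{j=k}^{k+m-1}\alpha_j\Big)\big(x_2^k+O(m/k)\big).$$

The sum has order $k^{(1-a)/2}$, so $x_2^k=O(k^{-(1-a)/2})$. Therefore one row of $\Psi_k$ is $O(k^{-(1-a)/2})$ and the other two are bounded. This contradicts (21). The initial points with bounded $x^k$ consequently form a proper subspace of $\mathbb R^4$.

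**Example 4 (the exponent $1/2$ cannot be allowed for errors of bounded variance).** This obstruction is classical. Take one player with $K=[-1,1]$, $F(x)=x$ and $\alpha_k=k^{-1/2}$. Let the errors be independent, equal to $\pm\sqrt k$ with probability $1/(2k)$ each, and zero otherwise. They have mean zero and variance one. By the Borel–Cantelli lemma, a.s. $|\alpha_kw^k|=1$ infinitely often. The other increments in (5) tend to zero, so $x^k\not\to0$ a.s.

## 4. COGNITIVE RADIO SYSTEMS

We apply Theorem 1 to the model of [11, Section 4], which builds on [14]. Secondary user $q$ spreads its power $\mathbf p_q$ over subcarriers indexed by $m$. It chooses $\mathbf p_q$ from a compact polyhedron $\mathcal P_q$ of nonnegative vectors that contains $0$. Its expected rate is

$$R_q(\mathbf p)=\sum_m\mathbb E\left[\log\left(1+\frac{|H_{qq}(m)|^2p_q(m)}{\sigma_q^2(m)+\sum_{r\ne q}|H_{qr}(m)|^2p_r(m)}\right)\right],$$

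where $|H_{qr}(m)|^2$ are random channel gains and $\sigma_q^2(m)>0$.

The interference limits have the form $\Gamma\mathbf p\le\mathbf b$. The matrix $\Gamma$ contains the expected gains from secondary transmitters to primary receivers, and the vector $\mathbf b$ of tolerances has finite positive entries. The primary users control the corresponding prices $\lambda\ge0$. With $\mathbf F=(-\nabla_{\mathbf p_q}R_q)_q$, the map of the game is

$$\Phi(\mathbf p,\lambda)=\big(\mathbf F(\mathbf p)+\Gamma^T\lambda,\ \mathbf b-\Gamma\mathbf p\big).$$

This map is never strictly monotone. In [11], $\mathbf F$ is assumed strictly monotone and $\epsilon\lambda$ is added to the second block, so the limit solves a perturbed problem. Theorem 1 applies to $\Phi$ itself.

**Corollary 1.** *Suppose that $\mathbf F$ is monotone, that the channel gains have finite second moments, and that a fresh independent sample of the gains is drawn at each iteration. Let every primary and secondary user run (5) on its sampled block of $\Phi$, with its own $\theta_i>0$ and its own steplengths of the form (19). Then $(\mathbf p^k,\lambda^k)$ converges a.s. to the equilibrium set of the unperturbed game.*

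*Proof.* Each sampled partial derivative of a user's rate with respect to its own power is bounded by $|H_{qq}(m)|^2/\sigma_q^2(m)$. By dominated convergence, the samples are unbiased and $\mathbf F$ is continuous. Thus $\Phi$ is continuous and has linear growth, and it is monotone because the price terms are skew-symmetric. The conditional variance of the error is at most a constant times $(1+\|\lambda\|)^2$, so Assumption 1(c) holds.

The variational inequality for $\mathbf F$ over the nonempty compact polyhedron $\{\mathbf p\in\prod_q\mathcal P_q:\Gamma\mathbf p\le\mathbf b\}$ has a solution. Its constraints are linear and so admit multipliers, which shows that an equilibrium exists. At any equilibrium, complementarity and the test vector $0\in\prod_q\mathcal P_q$ give

$$\lambda^T\mathbf b=\lambda^T\Gamma\mathbf p\le-\mathbf F(\mathbf p)^T\mathbf p.$$

The right side is bounded and $\mathbf b>0$, so the equilibrium set is bounded. Theorem 1 now applies. $\square$

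## 5. CONCLUDING REMARKS

Steplength coordination is unnecessary in continuous monotone games with linear growth and a nonempty bounded equilibrium set. When each player centers its proximal term at a moving average, separate conditions on each player's steplengths give almost sure convergence to that set. The cost remains one sample and one projection per step. The key estimate comes from identity (15), which bounds the energy of a proximal path without reference to the players' relative speeds.

Two questions remain open. When there are several equilibria and no coordination, Theorem 1 gives convergence to the set, and we do not know when the iterates select a single point. We also do not know the optimal rate for a given collection of exponents.

## 6. REFERENCES

[1] V. S. Borkar, *Stochastic approximation with two time scales*, Systems & Control Letters **29** (1997), 291–294.

[2] H. Brézis and P.-L. Lions, *Produits infinis de résolvantes*, Israel Journal of Mathematics **29** (1978), 329–345. (The decrease of proximal residuals, which (14) extends to player-dependent steplengths, goes back to this work.)

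[3] F. A. Dahl, *The lagging anchor algorithm: Reinforcement learning in two-player zero-sum games with imperfect information*, Machine Learning **49** (2002), 5–37.

[4] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

[5] B. Franci and S. Grammatico, *Stochastic generalized Nash equilibrium seeking in merely monotone games*, arXiv:2002.08318.

[6] D. Gadjov and L. Pavel, *On the exact convergence to Nash equilibrium in hypomonotone regimes under full and partial-information*, arXiv:2104.11096.

[7] Y.-G. Hsieh, K. Antonakopoulos, V. Cevher, and P. Mertikopoulos, *No-regret learning in games with noisy feedback: Faster rates and adaptivity via learning rate separation*, arXiv:2206.06015.

[8] A. Iusem, A. Jofré, and P. Thompson, *Incremental constraint projection methods for monotone stochastic variational inequalities*, arXiv:1703.00272.

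[9] H. Jiang and H. Xu, *Stochastic approximation approaches to the stochastic variational inequality problem*, IEEE Transactions on Automatic Control **53** (2008), 1462–1475.

[10] J.-H. Kim and A. Alacaoglu, *Improving the last-iterate guarantees of anytime algorithms for stochastic monotone variational inequalities*, arXiv:2609.15257.

[11] J. Koshal, A. Nedić, and U. V. Shanbhag, *Single timescale stochastic approximation for stochastic Nash games in cognitive radio systems*, International Conference on Digital Signal Processing, 2011.

[12] J. Koshal, A. Nedić, and U. V. Shanbhag, *Regularized iterative stochastic approximation methods for stochastic variational inequality problems*, IEEE Transactions on Automatic Control **58** (2013), 594–609.

[13] D. S. Leslie and E. J. Collins, *Convergent multiple-timescales reinforcement learning algorithms in normal form games*, Annals of Applied Probability **13** (2003), 1231–1251.

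[14] J.-S. Pang, G. Scutari, D. P. Palomar, and F. Facchinei, *Design of cognitive radio systems under temperature-interference constraints: A variational inequality approach*, IEEE Transactions on Signal Processing **58** (2010), 3251–3271.

[15] H. Robbins and D. Siegmund, *A convergence theorem for non negative almost supermartingales and some applications*, Optimizing Methods in Statistics, Academic Press, 1971, pp. 233–257.

[16] R. T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM Journal on Control and Optimization **14** (1976), 877–898.

[17] M. Sohrabi, J. You, S. Lacoste-Julien, E. Gorbunov, and G. Gidel, *Accelerated and stable convergence with anchored generalized optimistic method*, arXiv:2606.21528.

[18] P. You and E. Mallada, *Saddle flow dynamics: Observable certificates and separable regularization*, American Control Conference, 2021.

[19] F. Yousefian, A. Nedić, and U. V. Shanbhag, *A distributed adaptive steplength stochastic approximation method for monotone stochastic Nash games*, arXiv:1303.4476.

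[20] F. Yousefian, A. Nedić, and U. V. Shanbhag, *On smoothing, regularization, and averaging in stochastic approximation methods for stochastic variational inequality problems*, Mathematical Programming **165** (2017), 391–431.

[21] T. Zheng, P. You, and E. Mallada, *Constrained reinforcement learning via dissipative saddle flow dynamics*, arXiv:2212.01505.
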